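# Unavoidable Randomization in Decentralized Neyman–Pearson Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $N\ge2$ sensors, whose observations are independent under each of two hypotheses, send $D$-valued messages to a fusion center. All parties may randomize, but only independently. Likelihood-ratio quantizers are known to be optimal for the Neyman–Pearson criterion, provided that they may randomize at their thresholds. We show that the worst-case number of sensors that must do so is $N$ if $N\ge3$ and $D\ge3$, and is $N-1$ if $N=2$ or $D=2$. The lower bounds also hold for a deterministic fusion center. For every $D\ge3$, with $N$ allowed to grow, we show that the set of optimal tie-breaking probabilities can be a copy of any nonempty subset of a unit cube defined by finitely many nonstrict polynomial inequalities with rational coefficients. In the same setting, deciding exactly whether a given performance is achievable is hard for the existential theory of the reals.**

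## I. INTRODUCTION

Consider $N$ sensors whose observations are conditionally independent given either of two hypotheses. Each sensor quantizes its observation to $D$ levels, and a fusion center uses the messages to maximize the probability of detection under a bound on the probability of false alarm. Tsitsiklis [10, Proposition 6.1] proved that there is always an optimal strategy in which every sensor uses a likelihood-ratio quantizer (LRQ); see also [13]. He also identified the extreme points of the set of message distributions. They correspond to the *canonical* LRQs, which do not randomize.

The optimality theorem does not say how many of the LRQs can be taken to be canonical. There are reasons to expect that all but one can. A centralized Neyman–Pearson test needs a single coin, and our problem still has a single constraint. The Bayesian problem [9] needs no coins. If the sensors share their randomness, one choice between two deterministic strategies suffices [11].

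This paper shows that the expectation is wrong, and determines how far the theorem can be improved. If the fusion center may randomize and $N=2$ or $D=2$, then one sensor can always be made canonical, but in general no more than one. If $N\ge3$ and $D\ge3$, there are systems of identical sensors in which every sensor has to toss a fair coin. We then show that, for $D\ge3$, choosing the biases of the coins is at least as hard as solving systems of polynomial equations over the reals.

The closest earlier work concerns whether the *fusion center* should randomize [14], [5], the shape of the operating characteristic of a team [7], and the difference between independent and shared randomization [10], [11]. Randomized policies for many sensors are studied in [8]. We are not aware of an earlier upper bound on the number of randomizing sensors other than $N$, or of a lower bound that grows with $N$.

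### Summary of the paper

Section II describes the model. Section III proves the upper bounds; the main step is an inequality for threshold functions. Section IV reduces global optimality, in a class of instances, to a local problem. Section V uses this reduction to obtain the matching lower bounds. Section VI uses it to encode polynomial equations. The reduction itself is proved in the Appendix.

## II. THE MODEL

Let $N,D\ge2$. Sensor $i$ observes $Y_i$, with likelihood ratio $L_i(Y_i)\in[0,\infty]$ of $H_2$ to $H_1$. The observations are independent under each hypothesis. We write $P_1,P_2$ for probabilities under $H_1,H_2$.

A *strategy* consists of a possibly randomized quantizer with values in $\{1,\dots,D\}$ for each sensor, and a fusion rule $\varphi:\{1,\dots,D\}^N\to[0,1]$. Here $\varphi(u)$ is the probability of *accepting* the message vector $u$, that is, of declaring $H_2$. All randomizations are independent. Given $\alpha\in(0,1)$, the problem is

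$$\text{maximize } P_D=P_2(\text{accept})\quad\text{subject to } P_F=P_1(\text{accept})\le\alpha. \tag{2.1}$$

*Definition 2.1:* A quantizer for sensor $i$ is a *monotone LRQ* if there are thresholds $0=\tau_0\le\tau_1\le\dots\le\tau_D=\infty$ such that, almost surely under both hypotheses, message $d$ is sent only when $L_i\in[\tau_{d-1},\tau_d]$. An *LRQ* is a monotone LRQ with its messages renamed. It is *canonical* if its message is almost surely a function of $L_i$.

*Proposition 2.1 ([10]):* Problem (2.1) has an optimal strategy in which every quantizer is a monotone LRQ.

This is Proposition 6.1 of [10], in the version with a randomizing fusion center noted in Remark 4(b) there. The proof is the same in both versions, since $\varphi$ ranges over a compact set.

We define $k(N,D)$ as the least $k$ such that every instance of (2.1) has an optimal strategy in which all but at most $k$ sensors use canonical LRQs.

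### Moving a Tie

Suppose that sensor $i$ has two marked messages, called *lower* and *upper*. Move probability $s_i$ under $H_1$, and $t_is_i$ under $H_2$, from the lower message to the upper one. This is the effect of changing the way that a tie at likelihood ratio $t_i$ is broken.

For fixed $\varphi$, the probabilities $P_F$ and $P_D$ become polynomials $F(s)$ and $G(s)$ that are affine in each variable. For $\lambda>0$, let $J=G-\lambda F$. Let $\Delta_i\varphi$ be the change in $\varphi$ when sensor $i$ switches from its lower to its upper message. Then, for $i\ne j$,

$$\partial_iJ=\sum_v\Delta_i\varphi(v)\,[t_iP_2(v)-\lambda P_1(v)], \tag{2.2}$$

$$\partial_i\partial_jJ=\sum_v\Delta_i\Delta_j\varphi(v)\,[t_it_jP_2(v)-\lambda P_1(v)]. \tag{2.3}$$

In each sum, $v$ ranges over the messages of the remaining sensors, and we call it a *context*.

Suppose that $\varphi$ is nondecreasing and $\{0,1\}$-valued. Then $\Delta_i\Delta_j\varphi(v)$ equals $1$ if $\varphi$ acts as an AND rule on the marked messages of $i$ and $j$ in context $v$. It equals $-1$ if $\varphi$ acts as an OR rule, and $0$ otherwise.

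## III. UPPER BOUNDS

*Proposition 3.1:* Every instance of (2.1) has an optimal strategy, consisting of monotone LRQs, with the following properties.

a) Each sensor is canonical, except possibly for one random choice between two adjacent messages at a single value of its likelihood ratio.

b) Either the fusion rule is deterministic, or all sensors are canonical.

c) If $N=2$ or $D=2$, at least one sensor is canonical.

*Proof:* Start with a strategy from Proposition 2.1. Divide the observations of each sensor into finitely many classes, one for each threshold value of $L_i$ and one for each open interval between thresholds. An interval class determines the message. On a threshold class the likelihood ratio is constant, so the tie-breaking rule can be replaced by a lottery without changing the message distributions. Each quantizer is then a stochastic matrix, with one row per class.

Keep everything else fixed, and optimize over the matrices of sensor $i$ whose support is contained in that of the current matrix. All of them are monotone LRQs. This is a linear program with one constraint besides the row sums and nonnegativity. At an optimal vertex, at most one row is random, and that row has two positive entries. Any messages between these two are unused, so we may rename messages to make the two adjacent. Doing this for every sensor gives a).

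Sensor $i$ is now described by $D+1$ nonnegative vectors in the plane and a number $x_i\in[0,1]$. Of these vectors, $D$ give the probabilities, under the two hypotheses, of the observations assigned deterministically to each message. The remaining vector gives the probabilities of the tie, and is listed between the lower and the upper message. The nonzero vectors have nondecreasing slopes. The tie is sent to the upper message with probability $x_i$, so the sensor is canonical if $x_i\in\{0,1\}$. From now on we optimize only over $(x,\varphi)$.

We may assume that all the vectors are strictly positive and have strictly increasing slopes. To see this, note that any instance is a limit of such instances. An optimal solution of the original instance becomes feasible in a nearby one when $\varphi$ is multiplied by a factor close to $1$. Hence any limit point of optimal solutions of the nearby instances is optimal for the original one. Properties b) and c), expressed in terms of $(x,\varphi)$, are preserved in the limit.

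Under this assumption, the messages of each sensor have strictly increasing likelihood ratios. Let $a_i$, $t_i$, $b_i$ be the likelihood ratios of the lower message, the tie, and the upper message. Then $0<a_i<t_i<b_i<\infty$.

Call a coordinate of $(x,\varphi)$ *fractional* if it lies in $(0,1)$. Choose an optimal solution with the fewest fractional coordinates. If the constraint is active, scaling $\varphi$ down decreases $P_F$ to first order. Therefore the first-order necessary conditions hold with some multiplier $\lambda\ge0$. They say that $J=P_D-\lambda P_F$ is stationary in every fractional coordinate, and that

$$\varphi(u)=1\ \text{ if } P_2(u)>\lambda P_1(u),\qquad \varphi(u)=0\ \text{ if } P_2(u)<\lambda P_1(u). \tag{3.1}$$

Thus $\varphi$ is nondecreasing, and $\lambda>0$ because $\alpha<1$. We do not claim that the solution maximizes $J$, which can be false [10, Section VI].

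*Lemma 3.1:* The mixed derivative of $J$ in any two distinct fractional coordinates is positive.

*Proof:* The derivative of $P_F$ in any fractional coordinate is positive. This is clear for $\varphi(u)$. For $x_i$, it could fail only if $\Delta_i\varphi\equiv0$, and then we could set $x_i=0$.

Let $\kappa$ be the mixed derivative. Changing the two coordinates by $\delta$ and $\delta'$ changes $J$ by exactly $\kappa\delta\delta'$. If $\kappa<0$, choose small $\delta>0>\delta'$ that preserve $P_F$. Then $P_D$ increases, which is impossible.

If $\kappa=0$, then $J$ is constant on the square over which the two coordinates range. The function $P_F$ attains its extrema on this square at corners, so it takes its current value somewhere on the boundary. That point is optimal and has fewer fractional coordinates, which is also impossible. Q.E.D.

Suppose that both $\varphi(u)$ and $x_i$ are fractional, and write $u=(u_i,v)$. If $u_i$ is unmarked, their mixed derivative is zero. If $u_i$ is the upper message, then $b_iP_2(v)=\lambda P_1(v)$, and the mixed derivative has the sign of $t_i-b_i$. If $u_i$ is the lower message, it has the sign of $a_i-t_i$. Each case contradicts Lemma 3.1, which proves b).

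For c), suppose that every $x_i$ is fractional. Then $\varphi$ is deterministic.

First let $N=2$, so that $\partial_1\partial_2J=(t_1t_2-\lambda)\Delta_1\Delta_2\varphi$. In the AND case, every message $v$ of sensor 2 with $\Delta_1\varphi(v)=1$ has likelihood ratio at least $b_2$. Since (2.2) vanishes, $\lambda\ge t_1b_2>t_1t_2$. In the OR case, we obtain in the same way $\lambda\le t_1a_2<t_1t_2$. Thus $\partial_1\partial_2J\le0$ in all cases, contradicting Lemma 3.1.

For $D=2$, the contradiction comes from the next lemma.

*Lemma 3.2:* Let $D=2$. If $\varphi$ is deterministic and satisfies (3.1), and $\partial_iJ=0$ for all $i$, then $\partial_i\partial_jJ\le0$ for some $i\ne j$.

*Proof:* Identify a message vector with the set $u$ of sensors that send their upper message. Let

$$\rho(u)=\frac{P_2(u)}{\lambda P_1(u)},\qquad p_j=\frac{b_j}{t_j}>1,\qquad q_j=\frac{t_j}{a_j}>1.$$

Adding $j$ to a set multiplies $\rho$ by $p_jq_j$.

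Exchanging the hypotheses, the two decisions, and the two messages of every sensor exchanges $p_j$ with $q_j$. With multiplier $1/\lambda$, it replaces $J$ by $J/\lambda$ plus a constant, and it preserves the signs of the mixed derivatives. We may therefore assume that the smallest of the $2N$ numbers $p_j,q_j$ is $p_1$. We denote it by $p$.

Say that $j\in u$ is *critical* in $u$ if $u$ is accepted and $u\setminus\{j\}$ is not. Let $E$ be the family of sets in which $1$ is critical. The equation $\partial_1J=0$ reads

$$\sum_{u\in E}P_1(u)\,(\rho(u)-p)=0. \tag{3.2}$$

Consider (2.3) for the pair $1,j$. In an OR context $v$, the set $v\cup\{1\}$ is accepted, so

$$\frac{t_1t_jP_2(v)}{\lambda P_1(v)}=\rho(v\cup\{1\})\,\frac{q_j}{p}\ge1.$$

Such a context makes a nonpositive contribution. The AND contexts correspond to the sets $u=v\cup\{1,j\}\in E$ in which $j$ is critical. For these, the same ratio is $\rho(u)/(pp_j)\le\rho(u)/p^2$. Hence there are constants $c_j>0$ such that

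$$c_j\,\partial_1\partial_jJ\le\sum_{u\in E:\ j\text{ critical in }u}P_1(u)\,(\rho(u)-p^2). \tag{3.3}$$

If $\{1\}$ is accepted, these sums are empty and we are done. Otherwise, let $c=-\log\rho(\{1\})\ge0$, and for $j\ne1$ define

$$\nu_j=\min\{1,\ c^{-1}\log(p_jq_j)\},$$

with $\nu_j=1$ if $c=0$. For $u\in E$, let $\nu(u)$ be the sum of $\nu_j$ over the critical $j\neq1$. We claim that

$$\nu(u)\,(\rho(u)-p^2)\le2(\rho(u)-p). \tag{3.4}$$

If some $j\ne1$ is critical, then $\rho(u\setminus\{j\})\le1$. So the numbers $\log(p_lq_l)$, $l\in u\setminus\{1,j\}$, sum to at most $c$. It follows that $\nu(u)\le2$ for every $u\in E$, which gives (3.4) when $\rho(u)\ge p^2$.

Now suppose that $\rho(u)<p^2$. Every element of $u$ is critical, because $p_jq_j\ge p^2$. The set $u\setminus\{1\}$ is nonempty, and its numbers $\log(p_jq_j)$ sum to at least $c$. Thus $\nu(u)\ge1$, and the left side of (3.4) is at most $\rho(u)-p^2$. The right side exceeds this by $(\rho(u)-1)+(p-1)^2\ge0$. The claim follows.

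Multiply (3.3) by $\nu_j$, sum over $j\ne1$, and apply (3.4) and (3.2). We obtain $\sum_{j\ne1}\nu_jc_j\,\partial_1\partial_jJ\le0$, and all the coefficients are positive. Q.E.D.

This completes the proof of Proposition 3.1. Q.E.D.

## IV. A LOCALIZATION PRINCIPLE

A lower bound has to rule out every competing choice of quantizers and fusion rule. To do this, we start from a system that needs all $D$ messages in order to reproduce a centralized test. We then give the sensors one additional, rare observation.

*Definition 4.1:* A *template* consists of the following.

a) There are $n$ *main* sensors, whose observations take exactly $D$ values. There may also be *auxiliary* sensors, each with at most $D$ values, whose joint observation is denoted by $z$. All observations are conditionally independent, and all probabilities are positive.

b) There is a number $\lambda>0$ such that $W(u,z)=P_2(u,z)-\lambda P_1(u,z)$ never vanishes. We let $f$ be the indicator of $W>0$.

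c) The rule $f$ *separates* any two values $d\ne d'$ of a main sensor. That is, $f(d,v)\ne f(d',v)$ for some context $v$. Contexts now include $z$.

d) Each main sensor has two marked values $d_i^-,d_i^+$, whose likelihood ratios $a_i<b_i$ are consecutive among those of its values.

Let $E_i$ be the set of contexts in which $f(d_i^-,v)=0$ and $f(d_i^+,v)=1$, and let

$$t_i=\lambda P_1(E_i)/P_2(E_i).$$

On $E_i$ we have $a_iP_2(v)<\lambda P_1(v)<b_iP_2(v)$, so $a_i<t_i<b_i$. Define $F(s)$, $G(s)$, $J(s)$ as in Section II, with fusion rule $f$. By (2.2), $t_i$ is the unique value for which $\partial_iJ(0)=0$.

Given $\theta\in\{0,1/2\}$ and a small $\epsilon>0$, we form an instance as follows. Main sensor $i$ receives a new observation value $*$, with probability $\epsilon$ under $H_1$ and $t_i\epsilon$ under $H_2$. A fraction $\theta$ of these probabilities is taken from $d_i^+$, and the rest from $d_i^-$.

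For a *tie vector* $x\in[0,1]^n$, the *standard strategy* $\sigma_x$ transmits every old value unchanged and uses the fusion rule $f$. On observing $*$, sensor $i$ sends $d_i^+$ with probability $x_i$, and $d_i^-$ otherwise. The performance of $\sigma_x$ is $(F(s),G(s))$, where $s_i=\epsilon(x_i-\theta)$.

*Proposition 4.1:* There is an absolute constant $c_0$ with the following property. Let $B$ be an upper bound on $D^n$, $\lambda$, $1/\lambda$, all $t_i$, and the reciprocals of all $|W(u,z)|$, $P_1(u,z)$, $P_2(u,z)$. Suppose that $\epsilon\le B^{-c_0}$ and

$$P_F(\sigma_{(0,\dots,0)})\le\alpha\le P_F(\sigma_{(1,\dots,1)}).$$

Then every optimal strategy has $P_F=\alpha$. After renaming messages, its main sensors use the quantizers of a standard strategy that is itself optimal. The same holds if the fusion center is required to be deterministic.

The proof is in the Appendix.

*Corollary 4.1:* Suppose that the main sensors of a template are identical, with the same marked values, and that either $n=1$ or $\kappa=\partial_1\partial_2J(0)>0$. Take $\theta=1/2$, $\alpha=F(0)$, and $\epsilon$ sufficiently small. Then, in every optimal strategy, every main sensor tosses a fair coin on observing $*$.

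*Proof:* By Proposition 4.1, it suffices to show that $s=0$ is a strict local maximum of $J$ on the set where $F(s)=F(0)$. The derivatives $\partial_iF(0)$ are equal and positive, so $\sum_i s_i=O(|s|^2)$ on this set. If $n=1$, the origin is an isolated point of the set. Otherwise, on this set,

$$J(s)-J(0)=\frac\kappa2\Big[\Big(\sum_is_i\Big)^2-|s|^2\Big]+O(|s|^3)=-\frac\kappa2|s|^2+O(|s|^3).$$

Q.E.D.

We will often specify a template by positive *weights*, to be normalized sensor by sensor, and compute $\lambda,t_i,F,G$ from the weights. Normalization rescales $\lambda$ and $t_i$ and leaves $f$ unchanged. It divides $s_i$ by the total $H_1$-weight of sensor $i$, and it multiplies $F$ and $G/\lambda$ by a common positive constant.

## V. LOWER BOUNDS

*Proposition 5.1:* The following hold whether or not the fusion center may randomize.

a) For $N\ge3$ and $D\ge3$, there is an instance with identical sensors, each with $D+1$ observation values, in which all $N$ sensors randomize in every optimal strategy.

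b) If $N=2$ or $D=2$, there is an instance with at most $D+1$ observation values per sensor in which at least $N-1$ sensors randomize in every optimal strategy.

*Proof:* In each case we give a template to which Corollary 4.1 applies.

a) First let $D=3$. All $N$ sensors are main sensors. Their values $1,2,3$ have probabilities

$$\Big(\eta,\ \frac{1-\eta}3,\ \frac{2(1-\eta)}3\Big)\ \text{ under }H_1,\qquad\Big(\eta^2,\ \frac{1-\eta^2}4,\ \frac{3(1-\eta^2)}4\Big)\ \text{ under }H_2.$$

The likelihood ratios are $\eta$, $\frac34(1+\eta)$ and $\frac98(1+\eta)$. Mark the values $1$ and $2$, and let $\lambda=\frac54(\frac34)^{N-1}\eta$.

For small $\eta$, the function $W$ does not vanish. A vector is accepted if and only if it contains no $1$, or contains exactly one $1$ and at least one $3$. The context $(2,\dots,2)$ separates $1$ from the other values, and the context $(1,2,\dots,2)$ separates $2$ from $3$.

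Now consider a pair of sensors. The context consisting only of $2$'s is an AND context. Every other context without a $1$ is an OR context. The contexts containing a $1$ have total probability $O(\eta)$. Therefore

$$\partial_1\partial_2F(0)=2\cdot3^{2-N}-1+O(\eta)\le-\tfrac13+O(\eta).$$

Since $E_i$ contains $(2,\dots,2)$, we have $t_i=O(\eta)$, and so $|\partial_1\partial_2G(0)|\le t_1t_2=O(\eta^2)$. Thus $\kappa\ge\lambda/3-O(\eta^2)$, which is positive for small $\eta$. Fix such an $\eta$.

For $D>3$, add $D-3$ values one at a time, with alternately large and small likelihood ratios, starting with a large one. Choose each ratio so extreme that every vector containing the new value, and no later one, is strictly on the corresponding side of $\lambda$.

The context $(1,\dots,1)$ separates the first new value from all earlier ones, because $N\ge3$. Each later value is separated from all earlier ones by the context made up of the value added just before it. Give the new values weight $\zeta$ under $H_1$, keeping their likelihood ratios fixed. As $\zeta\to0$, the numbers $t_i$ and $\kappa$ converge to their previous values. So $\kappa>0$ for small $\zeta$.

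b) For $N=2$, take one main and one auxiliary sensor. For both, give the value $d\in\{1,\dots,D\}$ weight $1$ under $H_1$ and $2^d$ under $H_2$. With $\lambda=3\cdot2^{D-1}$, the pair $(u,z)$ is accepted if and only if $u+z\ge D+1$. This rule separates all values. Mark any two consecutive values.

For $D=2$ and $N\ge3$, take $n=N-1$ main sensors and one auxiliary sensor, with $\lambda=1$ and the following weights.

| | main, lower | main, upper | $z=1$ | $z=2$ |
|---|---|---|---|---|
| $H_1$ | $20$ | $1$ | $1$ | $5\cdot20^{1-n}$ |
| $H_2$ | $4$ | $1$ | $4$ | $6\cdot4^{1-n}$ |

If $r$ main sensors have their lower value, the ratio of the $H_2$-weight to the $H_1$-weight is $4\cdot5^{-r}$ for $z=1$, and $\frac65\,5^{n-1-r}$ for $z=2$. So $f$ is the AND of the main sensors when $z=1$, and their OR when $z=2$. Up to additive constants,

$$F=\prod_i(1+s_i)-100\prod_i\Big(1-\frac{s_i}{20}\Big),\qquad G=4\prod_i(1+ts_i)-24\prod_i\Big(1-\frac{ts_i}4\Big).$$

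Stationarity gives $10t=6$. Hence $\kappa=\frac52t^2-\frac34=\frac3{20}>0$. Q.E.D.

Together with Proposition 3.1, this gives our first main result.

*Corollary 5.1:* For problem (2.1), in which the fusion center may randomize,

$$k(N,D)=\begin{cases}N,&\text{if }N\ge3\text{ and }D\ge3,\\ N-1,&\text{if }N=2\text{ or }D=2.\end{cases}$$

By Proposition 3.1(b), the answer is unchanged if a randomizing fusion center is counted along with the sensors.

## VI. UNIVERSALITY OF THE OPTIMAL RANDOMIZATION

One might still hope that the optimal tie-breaking probabilities have a simple description. Our second main result shows that they do not.

*Proposition 6.1:* Fix $D\ge3$. Let $V$ be the set of common zeros in $[0,1]^m$ of finitely many given polynomials of degree at most $2$ with rational coefficients. One can construct in polynomial time an instance of the form in Section IV, with rational probabilities, rational $\alpha$, and $8m$ main sensors, together with a rational number $\beta$. Whether or not the fusion center may randomize, the following hold.

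a) The optimal detection probability is at most $\beta$, with equality if and only if $V\ne\emptyset$.

b) In every optimal strategy, the main sensors use standard quantizers, up to renaming of messages. If $V\neq\emptyset$, the optimal tie vectors are exactly those consisting of four copies of $(\xi,\mathbf 1-\xi)$, with $\xi\in V$.

*Proof:* We choose a pair of target polynomials, express it as a sum of simple pieces, and build a template that realizes the sum.

*Step 1: The target.* Introduce variables $\xi_{m+1},\dots,\xi_{2m}$, and add the equations $\xi_j+\xi_{m+j}=1$. On the hyperplane $\sum_j\xi_j=m$, every polynomial of degree at most $2$ agrees with a quadratic form. So there are rational bilinear forms $Q_l$ such that the points $(\xi,\mathbf 1-\xi)$, $\xi\in V$, make up the set

$$\widetilde V=\Big\{\xi\in[0,1]^{2m}:\ \sum_j\xi_j=m,\ \ Q_l(\xi,\xi)=0\text{ for all }l\Big\}.$$

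Let $n=8m$, and split $s\in\mathbb R^n$ into four blocks $s^1,\dots,s^4\in\mathbb R^{2m}$. Define

$$e=\sum_{i=1}^ns_i,\qquad A=\sum_{1\le j<j'\le4}|s^j-s^{j'}|^2,\qquad C=\sum_lQ_l(s^1,s^2)\,Q_l(s^3,s^4).$$

The polynomial $3e^2-A$ contains no squares, and each product $s_is_j$, $i\ne j$, has coefficient $6$ or $8$ in it. The polynomial $C$ is homogeneous of degree $4$ and affine in each variable. For positive constants $K,K'$ to be chosen, let $R=KA+C$. Our target is

$$F(s)-F(0)=K'e+5(3Ke^2-R),\qquad \frac{G(s)-G(0)}\lambda=K'e+6(3Ke^2-R). \tag{6.1}$$

*Step 2: Gadgets.* The marked values of each main sensor will be $1$ and $2$. After a move of size $s_i$, their weights will be

$$(1-s_i,\ 1+s_i)\ \text{ under }H_1,\qquad(\tfrac14-s_i,\ 2+s_i)\ \text{ under }H_2. \tag{6.2}$$

A *gadget* consists of a set $S$ of $r$ main sensors, where $1\le r\le4$, an integer $j\in\{1,\dots,r\}$, and positive rationals $w_1,w_2$ with

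$$8^{j-1}4^{-r}<w_1/w_2<8^j4^{-r}. \tag{6.3}$$

Let $T_1(s),T_2(s)$ be the total weights, under the two hypotheses, of the vectors in $\{1,2\}^S$ with at least $j$ entries equal to $2$. The *output* of the gadget is the pair $(w_1T_1,w_2T_2)$. The coefficient of $\prod_{i\in S}s_i$ in this pair is

$$(-1)^{r-j}\binom{r-1}{j-1}(w_1,w_2), \tag{6.4}$$

and all other terms have lower degree.

We match the coefficients in (6.1) by a sum of outputs, in order of decreasing degree. For $r=3$ or $4$, fix a ratio satisfying (6.3) for each of $j=1,2,3$. These ratios increase and the signs in (6.4) alternate. Hence the nonnegative combinations of the three vectors (6.4) fill the plane. We can therefore match all terms of degree $4$, and then cancel all terms of degree $3$. These choices do not depend on $K$ or $K'$.

The pair of coefficients that remains to be matched for $s_is_j$ is $6K(5,6)$ or $8K(5,6)$, plus a fixed vector. For large $K$, its entries are positive and their ratio is in $(1/2,4)$. One gadget with $r=j=2$ supplies it.

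Finally, for large $K'$, the pair remaining for $s_i$ is positive and has ratio in $(1/4,2)$. One gadget with $r=j=1$ supplies it. Thus the right sides of (6.1) are, up to constants, the sum of the outputs of $O(n^4)$ gadgets. There is a gadget for every singleton $S$.

*Step 3: The template.* We use the unmarked values to switch sensors off, and the auxiliary sensors to select a gadget.

Let $g_i=\sum_{l=0}^4i^l(n^5+1)^l$ and $g=\sum_ig_i$. In base $n^5+1$, the digits of $\sum_{i\in S}g_i$ are the cardinality and the first four power sums of $S$. By Newton's identities, a set with at most four elements is the only subset of $\{1,\dots,n\}$ with its sum.

Assign to the value $d$ of main sensor $i$ the *height*

$$h_{i1}=h_{i2}=0,\qquad h_{id}=2g_i+2(d-3)g\quad(d\ge3),$$

and let $h(u)=\sum_ih_{iu_i}$. Put $\Theta=4^{n+5}$. A value $d\ge3$ has weight $1$ under $H_1$ and $\Theta^{h_{id}}$ under $H_2$. The values $1,2$ have the weights (6.2) with $s_i=0$.

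To a gadget on $S$, assign the height $h^*=2\sum_{i\notin S}g_i$. Then $h(u)=h^*$ if and only if $u_i\in\{1,2\}$ for $i\in S$ and $u_i=3$ for $i\notin S$. For every $i$ and every $d\ge3$, we also introduce a *dummy*, with $w_1=w_2=1$ and odd height $h^*=h_{id}-1$.

Each gadget and each dummy has its own binary auxiliary sensor. This sensor is either *silent*, with weights $(1,1)$ under $(H_1,H_2)$, or *fires*, with weights $(w_1,\lambda w_2\Theta^{-h^*})$.

Choose $\Lambda>1$ so that $[1/\Lambda,\Lambda]$ contains every number $w_2\Theta^{-h^*}/w_1$, as well as the ratio of the two weights of every vector $u$. Let $\lambda=\Lambda^4$. If no auxiliary sensor fires, the overall weight ratio is at most $\Lambda<\lambda$, and $f=0$. If $l\ge2$ of them fire, the ratio is at least $\Lambda^{3l-1}>\lambda$, and $f=1$.

Suppose that exactly one fires. The overall weight ratio, divided by $\lambda$, is

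$$\frac{w_2}{w_1}\ \Theta^{\,h(u)-h^*}\ 4^{-\#\{i:u_i=1\}}\ 2^{\#\{i:u_i=2\}}.$$

By the choice of $\Theta$, this is greater than $1$ if $h(u)>h^*$, and less than $1$ if $h(u)<h^*$. In all the cases considered so far, $f$ is unaffected by switching between the values $1$ and $2$. These cases therefore contribute only constants to $F$ and $G$.

The remaining case, $h(u)=h^*$, occurs only for a gadget. By (6.3), the ratio is then greater than $1$ if at least $j$ sensors in $S$ have value $2$, and less than $1$ otherwise. The contribution to $(F,G/\lambda)$ is exactly the output of the gadget. So $W$ never vanishes, and (6.1) holds.

The singleton gadgets separate the values $1$ and $2$. The dummy for $(i,d)$, with all other main sensors at value $1$, separates the values of sensor $i$ below $d$ from the rest. Finally, (6.1) gives $\nabla J(0)=0$, so the moves (6.2) are those prescribed in Section IV. We have constructed a template.

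*Step 4: The optimal strategies.* Form the instance with $\theta=0$. Each main sensor has total $H_1$-weight $D$, so $\sigma_x$ corresponds to $s=\delta x$, where $\delta=D\epsilon$.

On $[0,\delta]^n$, the square of $Q_l(s^1,s^2)-Q_l(s^3,s^4)$ is at most a constant times $\delta^2A$. Using $2yy'=y^2+y'^2-(y-y')^2$, we obtain, for small $\delta$,

$$R\ge\frac K2A+\frac12\sum_lQ_l(s^1,s^2)^2.$$

Thus $R\ge0$. Equality holds if and only if the four blocks are equal and all $Q_l(s^1,s^1)$ vanish.

Let $F^*,G^*$ be the values obtained from (6.1) by substituting $e=e^*=4m\delta$ and $R=0$. Let $\alpha,\beta$ be the corresponding normalized values. We have

$$F^*-F(0)=4mK'\delta+O(\delta^2),\qquad F(\delta\mathbf 1)-F(0)=8mK'\delta+O(\delta^2).$$

So Proposition 4.1 applies for small $\delta$, and we need only consider standard strategies with $F=F^*$.

Suppose that such a strategy has $G\ge G^*$. Up to an additive constant, $6F-5G/\lambda$ equals $K'e$. Hence $0\le e\le e^*$. Up to an additive constant, $G/\lambda-F$ equals $3Ke^2-R$. Hence

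$$3Ke^2-R\ge3K(e^*)^2.$$

It follows that $e=e^*$, $R=0$ and $G=G^*$. The first two equalities hold precisely when $x$ consists of four copies of a point of $\widetilde V$. Conversely, every such $x$ attains $(F^*,G^*)$. This proves a) and b).

*Step 5: Size.* The number of sensors and all heights are polynomially bounded, and all weights have polynomially many bits. The same is then true of the bit lengths of the individual numbers bounded by $B$ in Proposition 4.1. So an $\epsilon$ with polynomially many bits meets the requirement of that proposition, as well as those of Step 4.

It remains to compute $F(0)$ and $G(0)$. The total weight of the event that at least two auxiliary sensors fire is obtained by subtraction. For a single firing sensor, we need the constant terms of its output, if it has one, and the weights of the event $h(u)>h^*$. The latter are found by convolution over the polynomially many possible heights. Q.E.D.

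*Corollary 6.1:* Fix $D\ge3$, and let the number of sensors be unrestricted. The following hold for instances with rational data and at most $D+1$ observation values per sensor, whether or not the fusion center may randomize.

a) Let $V\subset[0,1]^m$ be nonempty and defined by finitely many nonstrict polynomial inequalities with rational coefficients. There is an instance whose set of optimal tie vectors is mapped homeomorphically onto $V$ by a coordinate projection.

b) For every algebraic number in $(0,1)$, there is an instance in which some sensor uses a coin with exactly that bias in every optimal strategy.

c) Deciding whether some strategy has $P_F\le\alpha$ and $P_D\ge\beta$ is hard for the existential theory of the reals.

*Proof:* a) Build the monomials one multiplication at a time, with a new variable in $[0,1]$ for each product. Replace each inequality by an equation with a suitably scaled slack variable in $[0,1]$. The new variables are polynomial functions of the old ones, and all equations have degree at most $2$. Now apply Proposition 6.1(b).

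b) Apply a) to the minimal polynomial of the number and a rational interval that isolates it.

c) It is complete for the existential theory of the reals to decide whether a system of equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ has a solution with all variables in $[1/2,2]$ [1]. Rescale the variables and apply Proposition 6.1(a). Q.E.D.

*Remarks:*

1) With shared randomness, a finite instance with rational data is a linear program, and has a rational optimal solution. Corollary 6.1(b) is thus a consequence of the independence of the coins.

2) Parts a) and b) of Corollary 6.1 are analogous to results on Nash equilibria by Datta [4] and Bubelis [3]. The use of a linear constraint to trade squares for cross terms is familiar from Motzkin and Straus [6]. The exchange in Lemma 3.1 is of the kind used in pipage rounding [2]. The classical hardness result for decentralized detection [12] concerns dependent observations.

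3) Our results concern exact optimality. In the instances of Section IV, a standard strategy with only one randomizing sensor comes within $O(\epsilon^2)$ of the optimum. We have not determined the largest possible loss from limiting the number of coins.

4) Proposition 3.1(c) uses the ability of the fusion center to randomize. For a deterministic fusion center, our results give the exact count $N$ when $N,D\ge3$, and otherwise show only that it is $N-1$ or $N$. We also leave open whether Proposition 6.1 has an analogue for $D=2$.

## APPENDIX

We prove Proposition 4.1. Here $O(r)$ denotes a quantity bounded in absolute value by $B^cr$, for an absolute constant $c$. Each smallness requirement on $\epsilon$ is then met by taking $c_0$ large. Note that $n\le B$ and that there are at most $B$ pairs $(u,z)$.

We enlarge the set of strategies by letting the fusion center observe $z$ directly and randomize. Every original strategy gives an enlarged one with the same main quantizers and the same performance. The standard strategies can be implemented in the original system with a deterministic fusion center. It therefore suffices to show that every optimal enlarged strategy $\sigma$ is standard, up to renaming, and has $P_F=\alpha$.

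Let $K_i(d|y)$ be the probability that, under $\sigma$, sensor $i$ sends $d$ on observing $y$. Let $\varphi$ be the fusion rule, and write $J(\sigma)=P_D(\sigma)-\lambda P_F(\sigma)$. By continuity, there are standard strategies with $P_F=\alpha$. Let $J^*$ be the largest value of $J$ among them, and let $\omega=\alpha-P_F(\sigma)\ge0$. The optimality of $\sigma$ gives

$$J(\sigma)\ge J^*+\lambda\omega. \tag{A.1}$$

*Step 1: The strategy is nearly standard.* The laws of the observations are within $O(\epsilon)$ of those of the template in total variation. Let $\psi(u,z)$ be the probability that $\sigma$ accepts when the observations are $(u,z)$, where $u$ contains no $*$. Then

$$J(\sigma)=\sum W\psi+O(\epsilon),\qquad J^*=\sum Wf+O(\epsilon).$$

By (A.1), $\sum|W|\,|\psi-f|=O(\epsilon)$. Since $f$ is $\{0,1\}$-valued, it follows that for every $(u,z)$,

$$\sum_{u'}\ \prod_iK_i(u_i'|u_i)\ |\varphi(u',z)-f(u,z)|=O(\epsilon). \tag{A.2}$$

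For each old value $y$, let $\pi_i(y)$ be a message that sensor $i$ sends with probability at least $1/D$ on observing $y$. By (A.2), $\varphi(\pi(u),z)=f(u,z)+O(\epsilon)$. Since $f$ separates values, each $\pi_i$ is injective, and hence a permutation. Rename the messages so that it is the identity. Then $\varphi=f+O(\epsilon)$.

For old values $d\ne y$, choose a context $v$ with $f(d,v)\ne f(y,v)$. Apply (A.2) to the observations $(y,v)$, and keep only the term with messages $(d,v)$. This gives $K_i(d|y)=O(\epsilon)$.

*Step 2: Making it standard increases $J$.* Let $x_i=K_i(d_i^+|*)$, and define

$$\Gamma=\sum_{u,z}|\varphi-f|+\sum_i\sum_{y\ne*}\ \sum_{d\ne y}K_i(d|y)+\epsilon\sum_i\sum_{d\text{ unmarked}}K_i(d|*).$$

Thus $\Gamma=0$ if and only if $\sigma=\sigma_x$.

Move all the parameters linearly from $\sigma$ to $\sigma_x$. Along this path, the message laws stay within $O(\epsilon)$ of the laws in the template, and the fusion rule stays within $O(\epsilon)$ of $f$. We bound the rate at which $J$ increases per unit decrease of each kind of term in $\Gamma$.

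For a term of the first kind, the rate is $|W(u,z)|+O(\epsilon)$.

For a term of the second kind, the rate is

$$\sum_v\,[f(y,v)-f(d,v)]\,W(y,v)+O(\epsilon).$$

Every summand is nonnegative. By separation, one of them is at least $1/B$.

For a term of the third kind, the rate is

$$\sum_v\,[f(d_i^-,v)-f(d,v)]\,[t_iP_2(v)-\lambda P_1(v)]+O(\epsilon).$$

If the likelihood ratio of $d$ is below $a_i$, each nonzero summand has $f(d_i^-,v)=1$. Because $t_i>a_i$, it is at least $W(d_i^-,v)/P_1(d_i^-)\ge1/B$.

Otherwise, the likelihood ratio of $d$ is above $b_i$. By the definition of $t_i$, replacing $d_i^-$ by $d_i^+$ does not change the sum. Because $t_i<b_i$, each nonzero summand is then at least $-W(d_i^+,v)/P_1(d_i^+)\ge1/B$. In both cases, separation provides a nonzero summand.

All the rates are therefore at least $1/(2B)$, while the corresponding rates of change of $P_F$ are $O(1)$. Hence

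$$J(\sigma_x)\ge J(\sigma)+\frac\Gamma{2B},\qquad P_F(\sigma_x)=P_F(\sigma)+O(\Gamma). \tag{A.3}$$

*Step 3: Restoring the constraint.* For the values of $s$ that correspond to standard strategies, we have $\partial_iF=P_1(E_i)+O(\epsilon)\ge1/(2B)$ and $\partial_iJ=O(\epsilon)$. Move $x$ in a straight line toward $(0,\dots,0)$ or $(1,\dots,1)$ until $P_F=\alpha$. This changes $J$ by $O(\epsilon)\,|P_F(\sigma_x)-\alpha|$. Therefore

$$J(\sigma_x)\le J^*+O(\epsilon)(\omega+\Gamma).$$

Combining this with (A.1) and (A.3), we obtain

$$\lambda\omega+\frac\Gamma{2B}\le O(\epsilon)(\omega+\Gamma).$$

For small $\epsilon$, this forces $\omega=\Gamma=0$. Q.E.D.
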